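# MINIMAX RATES AND SATURATION FOR PARTIALLY-GLOBAL FRÉCHET REGRESSION WITH AN INFINITE-DIMENSIONAL GEODESIC PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much smoothness a regression method can exploit when the local predictor lies in a known compact geodesic space with metric entropy $O(h^{-\alpha})$. No curvature bound, linear structure or design density is assumed, and smoothness of order $\beta$ is measured along geodesics. For bounded Hilbert space responses, the minimax prediction error of partially-global Fréchet regression, in the worst case over such spaces, is of order $(\log n)^{-\min(\beta,\kappa)/\alpha}$. Here $\kappa=\infty$ for $\alpha\le1$, and $\kappa=\lceil\alpha/(2\alpha-2)\rceil$ for $\alpha>1$. Thus every order of smoothness can be used on every such space exactly when $\alpha\le 1$. For $\alpha\ge2$, the worst-case rate is that of local constant smoothing. For finite-dimensional metric responses with quadratic growth, second order can always be used, and the corresponding threshold over convex predictor sets in normed spaces is $\lceil\alpha/(\alpha-1)\rceil$ when $\alpha>1$. The main tool is a random tree of geodesics, which replaces averaging in a space without addition.

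*Key words and phrases:* Fréchet regression, geodesic space, metric entropy, minimax rate, non-Euclidean predictor, saturation.

## 1. Introduction

Probability distributions, curves and other random objects now occur on both sides of a regression. Petersen and Müller (2019) developed Fréchet regression for object responses and Euclidean predictors. Tucker and Wu (2025) introduced partially-global Fréchet regression, in which one predictor may come from a second metric space.

Their theory has two parts. A scalar predictor is smoothed locally linearly, with bias of order $h^2$. A metric predictor is smoothed by local constants under a Hölder condition in the metric. On a geodesic space, a Hölder exponent above one forces a function to be constant, so the second part guarantees at best a bias of order $h$.

This restriction is costly in infinite dimensions. If small ball probabilities behave like $\exp(-h^{-\alpha})$, the bandwidth cannot be of smaller order than $(\log n)^{-1/\alpha}$, and the bias determines the rate. Improving the bias from $h$ to $h^\beta$ would reduce the sample size needed for accuracy $\varepsilon$ from $\exp(C\varepsilon^{-\alpha})$ to $\exp(C\varepsilon^{-\alpha/\beta})$.

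The closest earlier result is that of Meister (2016), who obtained optimal logarithmic rates under an entropy condition, for Hölder exponents at most one. Related lower bounds were given by Mas (2012) and, for differentiable operators, by Kovachki, Lanthaler and Mhaskar (2024). Schötz (2026) gave finite-sample bounds for local constant Fréchet regression with metric predictors, again up to order one. Local linear methods have been built for Hilbert space predictors (Berlinet, Elamine and Mas, 2011) and for finite-dimensional Riemannian predictors (Im and Jeon, 2026). Both rely on linear coordinates.

In this paper, we determine what is possible with geodesics and an entropy bound alone. For Hilbert responses we find the worst-case rate for every $\alpha$ and $\beta$. When $\alpha>1$, the usable smoothness stops at an integer determined by $\alpha$, and this limit applies to all estimators. The integer also depends on the response space: finite-dimensional responses can benefit from smoothness that infinite-dimensional responses cannot.

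Section 2 gives the assumptions. Section 3 constructs two smoothers, and Section 4 uses them in the partially-global model. Sections 5 and 6 state the results for the two kinds of response. Section 7 treats distributional predictors, and Section 8 concludes. All proofs are in the Supplementary Material below.

## 2. Set Up

Let $(\mathbf X,Z,Y)\sim F$ take values in $\mathbb R^p\times\mathcal Z\times\mathcal Y$, where $(\mathcal Z,\delta)$ and $(\mathcal Y,d)$ are metric spaces. Write
$$\pi(z)=E(\mathbf X|Z=z),\qquad \mathbf U=\mathbf X-\pi(Z),\qquad \Sigma=E(\mathbf U\mathbf U^T).$$
The target of Tucker and Wu (2025) is $s_\oplus(\mathbf x,z)=\operatorname{argmin}_yS_\oplus(y;\mathbf x,z)$, where
$$S_\oplus(y;\mathbf x,z)=E\{d^2(Y,y)|Z=z\}+\{\mathbf x-\pi(z)\}^T\Sigma^{-1}E\{\mathbf Ud^2(Y,y)\}.\tag{2.1}$$
It is the conditional Fréchet mean when the partially-global model holds.

A geodesic is an isometric map from an interval into $\mathcal Z$. Let $N(h)$ be the smallest number of cells in a Borel partition of $\mathcal Z$ into sets of diameter at most $h$.

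**Assumption 1.** *The space $\mathcal Z$ is compact, any two points are joined by a geodesic, and $\log N(h)\le Ah^{-\alpha}$ for all $h>0$, where $A,\alpha>0$.*

**Definition 1.** Let $\beta>0$ and $k=\lceil\beta\rceil-1$. For $f:\mathcal Z\to\mathbb R$, let $\|f\|_\beta$ be the least constant that bounds, for every geodesic $\gamma$, the derivatives of $f\circ\gamma$ of orders $0,\dots,k$ and the $(\beta-k)$-Hölder constant of its $k$th derivative. Put
$$\mathcal F_1=\{f:\|f\|_\beta\le1\},\qquad \mathcal F_2=\{f:\mathcal Z\to\ell_2:\ \langle f,v\rangle\in\mathcal F_1\text{ whenever }\|v\|\le1\}.$$

For $\beta\le1$ this is the usual Hölder condition. Also, $\|f\|_b\le2\|f\|_\beta$ for $b\le\beta$.

Fix $L\ge4$, and for $y\ne y'$ let $\xi_{y,y'}=\{d^2(Y,y)-d^2(Y,y')\}/d(y,y')$.

**Assumption 2.** *We have $|X_j|\le L$, $\operatorname{diam}\mathcal Y\le L$ and $\Sigma\succeq L^{-1}\mathbf I$. The functions $\pi_j$ and $E(\xi_{y,y'}|Z=\cdot)$ all have $\|\cdot\|_\beta\le L$.*

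**Assumption 3.** *One of the following holds.*

(H) *$\mathcal Y$ is a closed convex subset of a separable Hilbert space.*

(F) *$\mathcal Y$ can be covered by $L\eta^{-L}$ balls of radius $\eta$ for each $\eta\le1$. For almost every $(\mathbf x,z)$, the minimizer $s_\oplus$ exists and $S_\oplus(y)-S_\oplus(s_\oplus)\ge L^{-1}d^2(y,s_\oplus)$ for all $y$.*

Case (H) includes distributions on an interval under the 2-Wasserstein metric. Case (F) allows any geometry of finite box dimension.

We observe $n$ independent copies of $(\mathbf X,Z,Y)$ and predict at a new draw $(\mathbf X_0,Z_0)$. The minimax risk is
$$R_n=\inf_{\hat s}\sup_F E\,d\{\hat s(\mathbf X_0,Z_0),s_\oplus(\mathbf X_0,Z_0)\},$$
where $F$ ranges over all laws satisfying Assumptions 2 and 3. The law of $Z$ is unrestricted. The spaces and the constants in the assumptions are treated as known. Constants $c,C>0$ may change from line to line, and never depend on $n$ or $\varepsilon$.

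## 3. Smoothing on a Geodesic Space

Two numbers control the statistical problem. Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$.

**Definition 2.** Let $0<\varepsilon\le1$. Then $D_1(\varepsilon;\beta)$ is the largest number $m$ of points $z_1,\dots,z_m$ such that, for each $\sigma\in\{-1,1\}^m$, some $f_\sigma\in\mathcal F_1$ has $f_\sigma(z_a)=\varepsilon\sigma_a$ for all $a$. Likewise, $D_2(\varepsilon;\beta)$ is the largest number of points such that some $f\in\mathcal F_2$ has $f(z_a)=\varepsilon e_a$ for all $a$.

Taking $f=\sum_aE_\sigma(\sigma_af_\sigma)e_a$, with $\sigma$ uniform, shows that $D_1\le D_2$.

Suppose that we wish to estimate $g(z)=E(\xi|Z=z)$ from $(Z_i,\xi_i)$, $i=1,\dots,n$. Put $Z_0=z$ and $\tilde\xi_0=0$. For $i\ge1$ let $\tilde\xi_i=2b_i\xi_i$, where the $b_i\in\{0,1\}$ are independent fair coins. We compute fitted values at all $n+1$ points, taken in random order, and let $\hat g(z)$ be the fitted value at $Z_0$.

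*Linear smoother.* The fitted values are $\sum_jS_{ij}\tilde\xi_j$, where the matrix $\mathbf S$ minimizes
$$\sup_{f\in\mathcal F_2}\sum_i\Big\|f(Z_i)-\sum_jS_{ij}f(Z_j)\Big\|^2+\sum_{i,j}S_{ij}^2.\tag{3.1}$$

*Minimum distance smoother.* This smoother is for scalar $\xi$, and follows the idea of Yatracos (1985). Put $r=8\varepsilon$, and let $\mathcal G$ be a smallest $r$-net, in the maximum norm, of $\{(f(Z_i))_{i=0}^n:f\in\mathcal F_1\}$. Let $\mathcal I$ consist of the sets $\{i:u_i-u_i'>3r\}$ with $u,u'\in\mathcal G$. The fitted vector minimizes, over $u\in\mathcal G$,
$$\max_{I\in\mathcal I}\Big\{\Big|\sum_{i\in I}(\tilde\xi_i-u_i)\Big|-r|I|\Big\}.\tag{3.2}$$

**Lemma 1.** *Suppose that $\|\xi\|\le1$, and write $M_t=D_t(\varepsilon;\beta)+1$.*

(i) *If $g\in\mathcal F_2$, the linear smoother satisfies $E\|\hat g(Z_0)-g(Z_0)\|^2\le C\{\varepsilon^2+M_2^3/(n\varepsilon^4)\}$.*

(ii) *If $g\in\mathcal F_1$, the minimum distance smoother satisfies*
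$$P\{|\hat g(Z_0)-g(Z_0)|>32\varepsilon\}\le C\varepsilon^{-1}(M_1/n)^{1/2}\log(2n/\varepsilon).$$

## 4. Estimation of the Partially-Global Model

Fix $b\le\beta$, and let $\varepsilon_n=K(\log n)^{-b/\alpha}$ for a large constant $K$. We use the linear smoother under (H) and the minimum distance smoother, with $\varepsilon=\varepsilon_n$, under (F). Both are run with smoothness $b$ on the first half of the sample, after rescaling the responses by a constant.

Let $\hat\pi$ be the estimate of $\pi$, clipped to $[-L,L]^p$. Write $\operatorname{av}_i$ for the average over the second half of the sample, and put $\hat{\mathbf U}_i=\mathbf X_i-\hat\pi(Z_i)$. Let $\hat\Sigma$ be the Frobenius projection of $\operatorname{av}_i\hat{\mathbf U}_i\hat{\mathbf U}_i^T$ onto the matrices $\succeq L^{-1}\mathbf I$. The global weights are
$$\hat w_i=\{\mathbf x-\hat\pi(z)\}^T\hat\Sigma^{-1}\hat{\mathbf U}_i.$$

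Under (H), translate so that $0\in\mathcal Y$, and let $\hat g$ estimate $E(Y|Z=\cdot)$. Then $\hat s_\oplus(\mathbf x,z)$ is the projection of $\hat g(z)+\operatorname{av}_i\hat w_iY_i$ onto $\mathcal Y$.

Under (F), let $\mathcal Y_n$ be a smallest $\varepsilon_n^2$-net of $\mathcal Y$, and let $\hat g_{y,y'}$ estimate $E(\xi_{y,y'}|Z=\cdot)$. Then
$$\hat s_\oplus(\mathbf x,z)=\operatorname*{argmin}_{y\in\mathcal Y_n}\ \max_{y'\in\mathcal Y_n\setminus\{y\}}\{\hat g_{y,y'}(z)+\operatorname{av}_i\hat w_i\,\xi_{y,y',i}\}.\tag{4.1}$$

**Lemma 2.** *Let $t=2$ under* (H) *and $t=1$ under* (F).

(i) *If $\log D_t(\varepsilon;b)\le C\varepsilon^{-\alpha/b}$ for all $\varepsilon\le1$, then the risk of $\hat s_\oplus$ is $O\{(\log n)^{-b/\alpha}\}$, uniformly in $F$.*

(ii) *Let $\mathcal Y$ be the unit ball of $\ell_2$ if $t=2$, and $[-1,1]$ if $t=1$. If $D_t(\varepsilon;\beta)\ge2n$, then $R_n\ge\varepsilon/2$. This holds even among laws satisfying the partially-global model.*

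## 5. Theoretical Properties for Hilbert Responses

For $t=1,2$, define
$$\kappa_t=\infty\quad(\alpha\le1),\qquad \kappa_t=\Big\lceil\frac{\alpha}{t(\alpha-1)}\Big\rceil\quad(\alpha>1).$$

| $\alpha$ | $(0,1]$ | $\cdots$ | $[5/4,4/3)$ | $[4/3,3/2)$ | $[3/2,2)$ | $[2,\infty)$ |
|---|---|---|---|---|---|---|
| $\kappa_2$ | $\infty$ | $\cdots$ | 3 | 2 | 2 | 1 |
| $\kappa_1$ | $\infty$ | $\cdots$ | 5 | 4 | 3 | 2 |

Our main result is the following bound, which holds on every space satisfying Assumption 1.

**Theorem 1.** *If Assumption 1 holds and $\beta\le\kappa_2$, then*
$$\log D_2(\varepsilon;\beta)\le C\varepsilon^{-\alpha/\beta},\qquad0<\varepsilon\le1,$$
*where $C$ depends only on $A$, $\alpha$ and $\beta$.*

Neither the exponent nor the range of $\beta$ can be improved.

**Theorem 2.** (i) *Let $\mathcal Z$ be a compact convex subset of a Hilbert space, with $\log N(h)\ge ch^{-\alpha}$ for small $h$. Then, for every $\beta>0$ and small $\varepsilon$, $\log D_1(\varepsilon;\beta)\ge c\varepsilon^{-\alpha/\beta}$.*

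(ii) *Let $\alpha>1$, $t\in\{1,2\}$ and $r=t\kappa_t$. The set*
$$\mathcal Z=\Big\{z\in\ell_r:\ z_i\ge0,\ \sum_{i\ge1}z_i\{\log(i+2)\}^{1/\alpha}\le1\Big\}$$
*satisfies Assumption 1 for some $A$. For every $\beta>0$ and small $\varepsilon$, $\log D_t(\varepsilon;\beta)\ge c\varepsilon^{-\alpha/\kappa_t}$.*

The ellipsoid $\{z\in\ell_2:\sum_i i^{2/\alpha}z_i^2\le1\}$ has $\log N(h)\asymp h^{-\alpha}$ (Kolmogorov and Tikhomirov, 1959), so part (i) has an example for every $\alpha$. Lemma 2 with $b=\min(\beta,\kappa_2)$ now gives the rate.

**Corollary 1.** *Let $\alpha,\beta>0$. Under Assumptions 1, 2 and* 3(H),
$$R_n\le C(\log n)^{-\min(\beta,\kappa_2)/\alpha}.$$
*When $\mathcal Y$ is the unit ball of $\ell_2$, there is a fixed space $\mathcal Z$, satisfying Assumption 1 for some $A$, on which $R_n$ has exactly this order.*

For $\alpha\ge2$ and $\beta\ge1$ the rate is $(\log n)^{-1/\alpha}$, which local averaging already attains for Lipschitz functions.

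The threshold can be understood from the linear case. Averaging $q$ points shrinks the contribution of each point to a polynomial of degree $j$ by a factor $q^{-j}$. The $q$ orthogonal contributions then have joint length $q^{1/2-j}$. The entropy bound forces many such averages to lie within about $q^{-1/\alpha}$ of one another, and over that distance a term of degree $j$ has size $q^{-j/\alpha}$. These sizes conflict precisely when $j(1-1/\alpha)<1/2$, that is, when $j<\kappa_2$. The main work is to recover the factor $q^{-j}$ in a space where averages do not exist.

## 6. Theoretical Properties for Finite-Dimensional Responses

For scalar functions, a larger range of $\beta$ is available.

**Theorem 3.** *Under Assumption 1, $\log D_1(\varepsilon;\beta)\le C\varepsilon^{-\alpha/\beta}$ for $0<\varepsilon\le1$ in each of the following cases:*

(i) *$\beta\le\max(2,\kappa_2)$;*

(ii) *$\mathcal Z$ is a convex subset of a normed space and $\beta\le\kappa_1$.*

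Combining this with Theorem 2 and Lemma 2 gives the following result.

**Corollary 2.** *Under Assumptions 1, 2 and* 3(F), *$R_n\le C(\log n)^{-\min(\beta,\kappa)/\alpha}$. Here $\kappa=\max(2,\kappa_2)$ in general, and $\kappa=\kappa_1$ if $\mathcal Z$ is a convex subset of a normed space. For $\mathcal Y=[-1,1]$ and all $\alpha,\beta>0$, some such convex set, with a suitable $A$, has*
$$R_n\asymp(\log n)^{-\min(\beta,\kappa_1)/\alpha}.$$

Under (F), the local linear order $h^2$ is therefore attainable on every space satisfying Assumption 1, provided that $\beta\ge2$. By Corollary 1, this fails for infinite-dimensional responses once $\alpha\ge2$.

## 7. Examples

**Example 1.** Let $\mathcal Z$ be the distributions on $[0,1]$ with the 2-Wasserstein metric. Their quantile functions form a compact convex subset of $L^2[0,1]$ with $\log N(h)\asymp h^{-1}$. The upper bound is Theorem 2.7.5 of van der Vaart and Wellner (1996), and the lower bound follows by perturbing the steps of a staircase function. Hence $\alpha=1$, and $R_n=O\{(\log n)^{-\beta}\}$ for every $\beta$, under either (H) or (F). This order is exact for the two response spaces of Lemma 2(ii).

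**Example 2.** Let $\mathcal Z$ be the distributions on $[0,1]^D$, $D\ge2$, with the same metric. This is a curved compact geodesic space. Rounding locations and masses gives $\log N(h)=O\{h^{-D}\log(1/h)\}$ as $h\to0$. Under (F) with $\beta=2$, we obtain $R_n=O\{(\log n)^{-2/\alpha}\}$ for every $\alpha>D$. The predictor distributions need not have densities or regular transport maps.

## 8. Concluding Remarks

We have determined the worst-case rate over all geodesic predictor spaces for Hilbert responses, and over all convex predictor sets for finite-dimensional responses. For both kinds of response, all orders of smoothness can be used on all geodesic spaces satisfying Assumption 1 if and only if $\alpha\le1$.

One case remains open. For finite-dimensional responses and general geodesic predictors, our bounds do not match when $1<\alpha<2$ and $\beta>\max(2,\kappa_2)$. Our risk is also averaged over a new observation, whereas the bounds of Tucker and Wu (2025) are pointwise. Finally, the smoothers require knowledge of the geodesics of $\mathcal Z$, and we make no claim about their computational cost.

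## Supplementary Material

Throughout, $[m]=\{1,\dots,m\}$ and $H$ denotes Shannon entropy.

### S1. Averaging along a random tree of geodesics

A polynomial can vanish at any prescribed point of a geodesic, so we choose the point at random. The integral identity used below is the boundary case of the classical $\cos\pi\rho$ theorem (Boas, 1954). The resulting law is a truncation of the splitting measure $\{t(1-t)\}^{-3/2}dt$ of Aldous (1996).

**Lemma S1.** *Let $k\ge1$ and $\eta>0$. There are a law $\nu$ on $(0,1)$, symmetric about $1/2$, and a number $\theta>0$ with the following property. Let $T$ have law $2(1-t)\nu(dt)$, and put $\chi=-E\log(1-T)\in(0,\infty)$. Every polynomial $P$ of degree at most $j$, $1\le j\le k$, satisfies*
$$E|P(T)|^{-\theta}\le e^{\theta j(1+\eta)\chi}|P(0)|^{-\theta}.$$

*Proof.* Let $V$ have density proportional to $x^{-2}$ on $[1/R,R]$, and put $T=V^2/(1+V^2)$. Let $\nu$ be proportional to the law of $T$ divided by $1-t$. In the variable $x$ this measure is $(1+x^{-2})dx$, which is invariant under $x\mapsto1/x$. Hence $\nu$ is symmetric, and $T$ has law $2(1-t)\nu(dt)$.

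For $c\ge0$,
$$\int_0^\infty\log|1-cx^2|\,\frac{dx}{x^2}=0.\tag{S.1}$$
By scaling it suffices to take $c=1$. The antiderivative $-x^{-1}\log|1-x^2|-\log|(1+x)/(1-x)|$ is continuous at $1$ and tends to zero at both ends.

For $c>0$, the integrand in (S.1) is first negative and then positive, so its integral over $(0,1/R)$ is nonpositive. If $c\le2R^2$, its integral over $(R,\infty)$ is at most $CR^{-1}\log R$. Its integral over $[1/R,R]$ is therefore at least $-CR^{-1}\log R$. Meanwhile, $\int_{1/R}^Rx^{-2}\log(1+x^2)dx$ tends to a positive limit. Put
$$W_c=-\log\{(1-T)|1-cV^2|\}.$$
For a large fixed $R$, we conclude that $EW_c\le(1+\eta/2)\chi$ for all $0\le c\le2R^2$.

In this range $Ee^{|W_c|/2}$ is uniformly bounded, since either $cV^2\le1/2$ always or $cV^2$ has a density bounded in terms of $R$. A second order expansion gives
$$Ee^{\vartheta W_c}\le e^{\vartheta(1+\eta)\chi}$$
for all sufficiently small $\vartheta>0$, uniformly in $c$. The same holds for $c>2R^2$, because then $W_c\le W_0$.

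Finally, suppose that $P(0)\ne0$ and factor
$$(1+y)^jP\{y/(1+y)\}=P(0)\prod_{i=1}^j(1-c_iy),\qquad c_i\in\mathbb C.$$
Setting $y=V^2$ gives $|P(T)|\ge|P(0)|\exp(-\sum_iW_{|c_i|})$. Apply Hölder's inequality with $\vartheta=j\theta$. ∎

Now fix $\beta>1$, $k=\lceil\beta\rceil-1$, and $f=(f_1,\dots,f_m)\in\mathcal F_2$. Since $\mathcal Z$ is compact, we may fix a Borel choice of a geodesic between each pair of points.

A *state* is a triple $\mathsf s=(\mathbf a,B,z)$. Here $\mathbf a$ is a tuple of labels from $[m]$, of nonrandom length, $B\subset[m]$ is a set of discarded labels, and $z\in\mathcal Z$. Let $\Psi_\lambda(\mathsf s)$ be the average, over the entries $a$ of $\mathbf a$, of
$$1\{a\notin B\}\min\{1,\lambda/|f_a(z)|\}^\theta.$$
Thus $\Psi_\lambda$ is small when most entries that have not been discarded are visible in $f(z)$ at level $\lambda$.

**Lemma S2.** *For each $\eta>0$ there are $\theta>0$, an integer $q\ge2$ and $C_0$, depending only on $\eta$ and $\beta$, with the following property. Let $1\le j\le k$ and $\beta_j=\min(j+1,\beta)$. Let $\mathsf s$ be a random state whose point lies in a fixed set of diameter at most $h$. Let $\lambda,r>0$ satisfy*
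$$\lambda'=q^{-j(1+\eta)}\lambda-C_0r>0.$$
*Then there are independent copies $\mathsf s_1,\dots,\mathsf s_q$ of $\mathsf s$, a random point $z'$, and a random set $B_0\subset[m]$ with $|B_0|\le C_0h^{2\beta_j}/r^2$, such that*
$$\mathsf s'=\big((\mathbf a_1,\dots,\mathbf a_q),\ B_0\cup B_1\cup\dots\cup B_q,\ z'\big)$$
*satisfies $E\Psi_{\lambda'}(\mathsf s')\le E\Psi_\lambda(\mathsf s)$.*

*Proof.* Take $\nu,\theta,\chi$ from Lemma S1 with $\eta/2$ in place of $\eta$, and put $\Lambda=e^{(1+\eta/2)\chi}$.

*Step 1: the tree.* Place independent copies of $\mathsf s$ at the leaves of a complete binary tree of depth $\tau$. Give each internal node an independent parameter $t\sim\nu$. Its point lies a fraction $t$ of the way along the geodesic from the point of its left child to that of its right child. Let $z'$ be the point at the root. Diameters at most double at each level, so all these geodesics have length at most $2^\tau h$.

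At each internal node, expand $f$ along the geodesic to degree $j$, once from each endpoint, and evaluate the two remainders at the node's point. Each remainder has norm at most $(2^\tau h)^{\beta_j}$. Let $B_0$ contain every label $a$ for which the $a$th coordinate of some remainder exceeds $r$ in absolute value. Then
$$|B_0|\le2^{\tau+1}(2^\tau h)^{2\beta_j}/r^2.$$

*Step 2: following one leaf.* Give the left and right edges below a node the weights $1-t$ and $t$. Let $\omega_I$ be the product of the weights on the path to the leaf $I$. Under a law $\mathbb Q$, pick $I$ with probability $\omega_I$. This is the size-biasing device of Lyons, Pemantle and Peres (1995).

Let $T_1,\dots,T_\tau$ be the fractions moved away from the current point as we climb from $I$ to the root. Since $\nu$ is symmetric, under $\mathbb Q$ they are independent with law $2(1-t)\nu(dt)$. They are also independent of $I$, of the leaf states, and of the parameters off the path. Moreover, $\omega_I=\prod_i(1-T_i)$.

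Let $y_0,\dots,y_\tau=z'$ be the points on the path, and fix an entry $a$ of the tuple at $I$. Then
$$f_a(y_i)=P_i(T_i)+\rho_i,\qquad P_i(0)=f_a(y_{i-1}),$$
where $\rho_i$ is a coordinate of one of the remainders. The polynomial $P_i$ has degree at most $j$ and is determined before $T_i$ is drawn.

Suppose that positive numbers $\mu_i$ satisfy $\mu_i=\Lambda^{-j}\mu_{i-1}-r$. Put
$$\psi_i=1\{|\rho_1|,\dots,|\rho_i|\le r\}\min\{1,\mu_i/|f_a(y_i)|\}^\theta.$$
This is a supermartingale. If $|f_a(y_{i-1})|\le\mu_{i-1}$, then $\psi_i\le\psi_{i-1}$ trivially. Otherwise, note that on $\{|\rho_i|\le r\}$,
$$\min\{1,\mu_i/|f_a(y_i)|\}\le(\mu_i+r)/|P_i(T_i)|,$$
and apply Lemma S1. Consequently,
$$E_{\mathbb Q}\big[1\{a\notin B_0\}\min\{1,\mu_\tau/|f_a(z')|\}^\theta\,\big|\,\mathsf s_I\big]\le\{\mu_0/|f_a(y_0)|\}^\theta.\tag{S.2}$$

*Step 3: keeping $q$ leaves.* Choose $\zeta\in(0,\chi)$ with
$$(1+\eta/2)\chi+2\zeta/\theta<(1+\eta)(\chi-\zeta).\tag{S.3}$$
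Call a leaf typical if $|\log\omega_I+\tau\chi|\le\zeta\tau$. For large $\tau$, the law of large numbers gives $\mathbb Q(I\text{ is typical})\ge3/4$. With probability at least $1/2$, the typical leaves therefore have total weight at least $1/2$. On this event there are at least $q=\lfloor e^{\tau(\chi-\zeta)}/2\rfloor$ of them.

Condition the node parameters on this event, and keep the first $q$ typical leaves. The selection does not involve the leaf states, so the kept states are independent copies of $\mathsf s$. These are $\mathsf s_1,\dots,\mathsf s_q$.

Now pick $I$ uniformly among the kept leaves. The density of the resulting law with respect to $\mathbb Q$ depends only on the parameters and $I$. It is at most
$$2e^{\tau(\chi+\zeta)}/q\le\Gamma:=8e^{2\zeta\tau}.$$
By (S.3), we can fix $\tau$ so large that $q\ge2$ and $\Lambda^{j\tau}\Gamma^{1/\theta}\le q^{j(1+\eta)}$ for all $1\le j\le k$.

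Take $\mu_0=\Gamma^{-1/\theta}\lambda$ and $C_0\ge\max(\tau,2^{\tau+1+2\tau\beta})$. Then
$$\mu_\tau\ge\Lambda^{-j\tau}\mu_0-\tau r\ge\lambda'>0,$$
so all the $\mu_i$ are positive. Under the new law, the conditional expectation in (S.2) is at most $\{\lambda/|f_a(y_0)|\}^\theta$. It is also at most one. Averaging over the entries, and omitting those already discarded in $\mathsf s_I$, proves the lemma. ∎

### S2. Proof of Theorem 1

Suppose that $f\in\mathcal F_2$ satisfies $f(z_a)=\varepsilon e_a$ for $a\in[m]$. By projecting, we may assume that $f$ takes values in $\mathbb R^m$. If $\beta\le1$, a set of diameter at most $\varepsilon^{1/\beta}$ contains at most one $z_a$, so $m\le N(\varepsilon^{1/\beta})$.

Let $\beta>1$. Then $f$ is 1-Lipschitz and $k<\kappa_2$, so $j<j/\alpha+1/2$ for $1\le j\le k$. Choose $u\in(0,1/\alpha)$, $v\in(0,1/2)$ and $\eta>0$ such that
$$j(1+\eta)<ju+v,\qquad1\le j\le k.\tag{S.4}$$
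Take $\theta,q,C_0$ from Lemma S2. Fix $K_1$ so large that
$$C_0K_1^{-2}\sum_{l\ge0}q^{-l(1-2v)}\le1/8.$$
A constant $K_2\ge6$ is fixed below. Define
$$\lambda_0=4^{-1/\theta}\varepsilon,\qquad h=(\lambda_0/K_2)^{1/\beta},\qquad h_l=hq^{-lu}.$$
For each $l$, fix a partition of $\mathcal Z$ into $N(h_l)$ cells of diameter at most $h_l$.

*Step 1: the recursion.* Start from $\mathsf s^0=(a,\emptyset,z_a)$ with $a$ uniform on $[m]$, so that $E\Psi_{\lambda_0}(\mathsf s^0)=1/4$. Given the law of $\mathsf s^l=(\mathbf a^l,B^l,z^l)$, let $\mathcal C_l$ be the cell containing $z^l$.

To form $\mathsf s^{l+1}$, draw a cell from the law of $\mathcal C_l$. Apply Lemma S2 to the conditional law of $\mathsf s^l$ given that cell, with $\lambda=\lambda_l$, with a degree $j=j(l)$ specified below, and with
$$r_l=K_1h_l^{\beta_j}q^{-lv},\qquad\lambda_{l+1}=q^{-j(1+\eta)}\lambda_l-C_0r_l.$$
The tuple $\mathbf a^l$ has length $q^l$. The discarded set grows from at most $q$ copies of $B^l$ by at most $C_0K_1^{-2}q^{2lv}$ further labels. As long as the $\lambda_l$ remain positive, we therefore have
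$$E\Psi_{\lambda_l}(\mathsf s^l)\le1/4,\qquad|B^l|\le q^l/8.\tag{S.5}$$

Conditional independence gives $H(\mathbf a^{l+1})\ge qH(\mathbf a^l|\mathcal C_l)$, and $H(\mathbf a^l|\mathcal C_l)\ge H(\mathbf a^l)-\log N(h_l)$. Since $u\alpha<1$, for every $J$,
$$q^{-J}H(\mathbf a^J|\mathcal C_J)\ge\log m-\sum_{l=0}^Jq^{-l}\log N(h_l)\ge\log m-Ch^{-\alpha}.\tag{S.6}$$

*Step 2: lowering the degree.* We use the degrees $j=k,k-1,\dots,1$ in successive stages. Stage $j$ starts at an index $l_0$ with
$$\lambda_{l_0}\ge K_2h_{l_0}^{\beta_j}q^{-l_0v}.\tag{S.7}$$
This holds for $j=k$ and $l_0=0$. During the stage,
$$q^{j(1+\eta)(l-l_0)}\lambda_l=\lambda_{l_0}-C_0\sum_{i=l_0}^{l-1}q^{j(1+\eta)(i+1-l_0)}r_i.$$
By (S.4) and $\beta_j>j$, the subtracted term is a convergent geometric series, bounded by $Ch_{l_0}^{\beta_j}q^{-l_0v}$ with $C$ independent of $K_2$. Fix $K_2\ge\max(6,2C)$. Then $\lambda_l\ge\frac12q^{-j(1+\eta)(l-l_0)}\lambda_{l_0}>0$, and so
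$$\frac{\lambda_l}{K_2h_l^jq^{-lv}}\ge\tfrac12h_{l_0}^{\beta_j-j}\,q^{(l-l_0)\{ju+v-j(1+\eta)\}}.$$
By (S.4), the left side reaches one within $C\log(2/h_{l_0})$ steps, and we end the stage there. For $j>1$ this gives (S.7) for the next stage, because $\beta_{j-1}=j$. After all $k$ stages we reach an index $J\le C\log(2/h)$ with
$$\lambda_J\ge K_2h_Jq^{-Jv}.$$

*Step 3: counting.* Put $Q=q^J$, and choose a point $z_{\mathcal C}$ in each cell of the last partition. Define
$$G=\{a:|f_a(z_{\mathcal C_J})|>\lambda_J/2\},\qquad B^*=B^J\cup\{a:|f_a(z^J)-f_a(z_{\mathcal C_J})|>\lambda_J/2\}.$$
The set $G$ is determined by $\mathcal C_J$, and $|G|\le4\lambda_J^{-2}$. Since $f$ is 1-Lipschitz,
$$|B^*|\le Q/8+4h_J^2/\lambda_J^2\le Q/4.$$

An entry $a$ of $\mathbf a^J$ outside $G\cup B^*$ has $a\notin B^J$ and $|f_a(z^J)|\le\lambda_J$. By (S.5), the expected number of such entries is at most $Q/4$.

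To describe $\mathbf a^J$ given $\mathcal C_J$, first describe $B^*$. Then state for each entry whether it lies in $G\cup B^*$, and identify it within that set or within $[m]$. This gives
$$H(\mathbf a^J|\mathcal C_J)\le\frac Q4\log(m+1)+Q\log2+Q\log(Q+4\lambda_J^{-2})+\frac Q4\log m.$$
Comparing with (S.6), we obtain
$$\tfrac12\log m\le Ch^{-\alpha}+C\log(2/h)\le C\varepsilon^{-\alpha/\beta}.\qquad∎$$

### S3. Proof of Theorem 2

(i) Take a maximal $h$-separated set $\{z_a\}$. It has at least $N(2h)$ points. Let $\phi$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1/4,\infty)$. Put
$$f_\sigma(z)=ch^\beta\sum_a\sigma_a\phi(\|z-z_a\|^2/h^2).$$
The summands have disjoint supports, and the $i$th derivative of $f_\sigma$ along a line is $O(ch^{\beta-i})$. Hence $f_\sigma\in\mathcal F_1$ for a small constant $c$, and $D_1(ch^\beta;\beta)\ge N(2h)$.

(ii) Convex hulls of logarithmically decaying sequences are standard examples in entropy theory; see Carl, Kyrezi and Pajor (1999). We prove the bound that we need. Write $\rho_i=\{\log(i+2)\}^{-1/\alpha}\le1$ and $r'=r/(r-1)$. The choice of $r$ gives $r\ge2$ and $r'\le\alpha$.

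Given $\eta>0$, round $z_i$ down to an integer multiple $n_i\Delta_i$ of $\Delta_i=\rho_i(\eta/\rho_i)^{r'}$. The $r$th power of the rounding error is at most
$$\sum_iz_i\Delta_i^{r-1}=\eta^r\sum_iz_i/\rho_i\le\eta^r.$$
Also, $\sum_in_i(\eta/\rho_i)^{r'}\le1$. Thus $n_i>0$ implies $\eta\le\rho_i$, and hence $(\eta/\rho_i)^{r'}\ge\eta^\alpha\log(i+2)$. It follows that $\sum_in_i\log(i+2)\le\eta^{-\alpha}$. The number of such sequences is at most
$$e^{2\eta^{-\alpha}}\prod_{i\ge1}\{1-(i+2)^{-2}\}^{-1}\le2e^{2\eta^{-\alpha}}.$$
The set $\mathcal Z$ is closed, convex and bounded, so Assumption 1 follows. Its geodesics are segments, because $\ell_r$ is strictly convex.

Write $\kappa=\kappa_t$ and $c_a=(\rho_m/\rho_a)^\kappa\le1$ for $a\le m$. For $t=1$ consider $\sum_{a\le m}\sigma_ac_az_a^\kappa$, and for $t=2$ consider $\sum_{a\le m}c_az_a^\kappa e_a$. By Hölder's inequality, the derivative of order $j\le\kappa$ in a unit direction $v$ has norm at most
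$$\kappa!\Big(\sum_a|z_a|^{t(\kappa-j)}|v_a|^{tj}\Big)^{1/t}\le\kappa!.$$
Higher derivatives vanish. After division by $2\kappa!$, these functions therefore belong to $\mathcal F_t$ for every $\beta$. Evaluating them at the points $\rho_ae_a$ gives $D_t\{\rho_m^\kappa/(2\kappa!);\beta\}\ge m$, which proves the claim. ∎

### S4. Proof of Theorem 3

Let $z_1,\dots,z_m$ and $f_\sigma$ be as in Definition 2.

**Part (i).** Since $D_1\le D_2$, Theorem 1 leaves only the case $1<\beta\le2$. Repeat Step 1 of Section S2 with $q=2$ and $h_l=h2^{-l/(2\alpha)}$, without discarded labels. In place of Lemma S2, take two conditionally independent copies, concatenate their tuples, and use a midpoint of their points. Inequality (S.6) still holds.

On a geodesic of length at most $h_l$, the midpoint value of $f_\sigma$ is within $h_l^\beta$ of the average of its endpoint values. Choose $h=c\varepsilon^{1/\beta}$ so that $\sum_lh_l^\beta\le\varepsilon/3$, and $J\le C\log(2/\varepsilon)$ so that $h_J\le\varepsilon/3$. With $Q=2^J$, for every $\sigma$,
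$$\Big|f_\sigma(z^J)-\frac\varepsilon Q\sum_{i=1}^Q\sigma_{a_i^J}\Big|\le\varepsilon/3.$$

Two tuples that can occur with the same final cell thus have empirical distributions within $\ell_1$ distance one. At least half the entries of either tuple are therefore labels occurring in the other. Fixing one reference tuple for each cell gives
$$H(\mathbf a^J|\mathcal C_J)\le Q\log(2Q)+(Q/2)\log m.$$
Comparison with (S.6) completes the proof.

**Part (ii).** By part (i), we may assume that $1<\alpha<2$ and $2\le k<\alpha/(\alpha-1)$. Put $h=(\varepsilon/4)^{1/\beta}$. At the cost of dividing $m$ by $N(h)$, assume that the points have diameter at most $h$. It now suffices to prove $m\le C\varepsilon^{-C}$.

*Step 1: reduction to polynomials.* Let $z_0$ be the centroid of the points, and put $x_a=z_a-z_0$. On their convex hull, replace $f_\sigma(z)$ by an average of $f_\sigma\{(1-\rho)z+\rho y\}$, where $y$ has a smooth density supported in the relative interior. For small $\rho$, this changes values by at most $\varepsilon/4$. It preserves the bounds along segments and makes the function smooth near $z_0$.

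Every direction in the span of the $x_a$ is available at $z_0$. Taylor's formula and polarization therefore give symmetric $j$-linear forms $T_{\sigma,j}$, of norm at most $C$, such that
$$\Big|\varepsilon\sigma_a-\sum_{j=0}^kT_{\sigma,j}(x_a,\dots,x_a)\Big|\le\varepsilon/2.$$
Define
$$\mathcal R_j=\sup\ \frac1m\sum_a|E_\sigma\{\sigma_aT_\sigma(x_a,\dots,x_a)\}|,$$
where the supremum is over families $(T_\sigma)$ of symmetric $j$-linear forms of norm at most one. Then $\varepsilon\le C\sum_{j\le k}\mathcal R_j$. Bessel's inequality gives $\mathcal R_0\le m^{-1/2}$.

*Step 2: small combinations.* We claim that, for any $\mathcal Q\subset[m]$ of size $q\ge2$, there are vectors
$$w_a=x_a+\sum_{b\in\mathcal Q\setminus\{a\}}c_{ab}x_b,\qquad a\in\mathcal Q,\quad|c_{ab}|\le1,$$
such that, for independent random signs $\epsilon_a$,
$$\Big(E\Big\|\sum_{a\in\mathcal Q}\epsilon_aw_a\Big\|^k\Big)^{1/k}\le Cq^{1-1/\alpha}\log q.\tag{S.8}$$
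The argument combines partial colouring (Beck, 1981) with the Sauer–Shelah lemma, as used in Banach space theory by Elton (1983).

The $2^q$ subset sums of the $x_b$, $b\in\mathcal Q$, lie in $q(\mathcal Z-z_0)$. By Assumption 1, some family of at least $2^qe^{-q/10}$ subsets has sums within $Cq^{1-1/\alpha}$ of one another. This number exceeds $\sum_{i\le q/4}\binom qi$, so the family shatters a set $\mathcal Q'$ of size greater than $q/4$.

Subtracting the indicators of two suitable subsets gives, for each $\epsilon\in\{-1,1\}^{\mathcal Q'}$, a vector $v_\epsilon\in\{-1,0,1\}^{\mathcal Q}$ that equals $\epsilon$ on $\mathcal Q'$ and satisfies
$$\|\Phi(\epsilon)\|\le Cq^{1-1/\alpha},\qquad\Phi(\epsilon)=\sum_bv_\epsilon(b)x_b.$$
For $a\in\mathcal Q'$, the vector $w_a=E\{\epsilon_a\Phi(\epsilon)\}$ has the required form.

Pisier's inequality states that, for functions with values in a $q$-dimensional normed space, the map $\Phi\mapsto\sum_a\epsilon_aE(\epsilon_a\Phi)$ has $L^2$ norm at most $C\log(q+1)$ (Pisier, 1989, Chapter 2). Kahane's inequality makes all moments of a vector-valued Rademacher sum comparable. Together they give (S.8) for the sum over $\mathcal Q'$. Repeat the construction on $\mathcal Q\setminus\mathcal Q'$, and continue. The sizes decrease geometrically, so summing the bounds proves (S.8).

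*Step 3: induction on the degree.* Let $T$ be a $j$-linear form of norm at most one. For $j\ge2$ we use a diagonal extraction in the manner of Aron and Globevnik (1989). Take independent sign vectors $\epsilon^1,\dots,\epsilon^{j-1}$, and put
$$\epsilon_a^j=\epsilon_a^1\cdots\epsilon_a^{j-1}\operatorname{sgn}T(w_a,\dots,w_a),$$
with $\operatorname{sgn}0=1$. Then
$$\sum_a|T(w_a,\dots,w_a)|=E\,T\Big(\sum_a\epsilon_a^1w_a,\dots,\sum_a\epsilon_a^jw_a\Big)\le C(q^{1-1/\alpha}\log q)^j,$$
by Hölder's inequality and (S.8). For $j=1$, Cauchy–Schwarz and (S.8) give $\sum_a|T(w_a)|\le Cq^{3/2-1/\alpha}\log q$. Since $\alpha<2$ and $k(1-1/\alpha)<1$, in all cases
$$q^{-1}\sum_a|T(w_a,\dots,w_a)|\le Cq^{-c}.$$

The difference $T(w_a,\dots,w_a)-T(x_a,\dots,x_a)$ is a sum of at most $q^j$ terms, with coefficients bounded by one. Each term has the form $T(x_{b_1},\dots,x_{b_i},x_a,\dots,x_a)$, with $i\ge1$ and $b_1,\dots,b_i\in\mathcal Q\setminus\{a\}$.

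Choose $\mathcal Q$ uniformly among the sets of size $q\le m/2$, and choose $a$ uniformly in $\mathcal Q$. Given $\mathcal Q\setminus\{a\}$, the label $a$ is uniform on at least $m/2$ labels. Hence
$$\mathcal R_j\le Cq^{-c}+2q^j\max_{i<j}\mathcal R_i.$$
Taking $q$ to be a small power of $m$ shows inductively that $\mathcal R_j\le Cm^{-c_j}$ with $c_j>0$. Thus $m\le C\varepsilon^{-C}$. ∎

### S5. Proof of Lemma 1

Consider the symmetric experiment in which $Z_0$ also receives a response and a coin. On the event $b_0=0$, which has probability $1/2$, it coincides with the actual procedure. By exchangeability, the expected loss at $Z_0$ is at most twice the expected average loss over all $n+1$ points in the symmetric experiment. In that experiment, given the design, the $\tilde\xi_i$ are independent, have means $g(Z_i)$, and have norms at most two.

(i) The expected total squared error is at most four times the minimum of (3.1). The Gram matrices $\mathbf G=(\langle f(Z_i),f(Z_j)\rangle)$ of the functions in $\mathcal F_2$ form a bounded convex set, as is seen by taking orthogonal direct sums. By the minimax theorem, the minimum of (3.1) equals
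$$\sup_{\mathbf G}\min_{\mathbf S}\operatorname{tr}\{(\mathbf I-\mathbf S)\mathbf G(\mathbf I-\mathbf S)^T+\mathbf S\mathbf S^T\}=\sup_{\mathbf G}\operatorname{tr}\mathbf H,\qquad\mathbf H=\mathbf G(\mathbf I+\mathbf G)^{-1}.$$
We have $0\preceq\mathbf H\preceq\mathbf I$ and $\mathbf H\preceq\mathbf G$. Write $M=M_2$. Each row of $\mathbf H$ has at most $M^2\varepsilon^{-4}$ entries exceeding $\varepsilon^2/M$ in absolute value.

Suppose that more than $2M^3\varepsilon^{-4}$ diagonal entries are at least $2\varepsilon^2$. Greedy selection then gives $M$ of these indices whose mutual off-diagonal entries are at most $\varepsilon^2/M$ in absolute value. The corresponding submatrix of $\mathbf H$, and hence of $\mathbf G$, is $\succeq\varepsilon^2\mathbf I$. Some linear contraction therefore maps these $M$ values of $f$ to $\varepsilon e_1,\dots,\varepsilon e_M$. This contradicts the definition of $D_2$.

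It follows that $\operatorname{tr}\mathbf H\le2(n+1)\varepsilon^2+2M^3\varepsilon^{-4}$, which proves (i).

(ii) Since $\mathcal F_1$ is convex and symmetric, $D_1$ is its fat-shattering dimension with margin $\varepsilon$. Indeed, replacing $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$ centers the shattering levels, and convex combinations then give the exact values $\pm\varepsilon$.

By Lemma 3.5 of Alon et al. (1997), a class bounded by one whose dimension at margin $\varepsilon$ is below $M_1$ has, on any $n+1$ points, a maximum-norm cover of radius $4\varepsilon$ and log-cardinality at most $CM_1\log^2(2n/\varepsilon)$. The same bound therefore holds for $\log|\mathcal G|$. Put
$$W=\max_{I\in\mathcal I}\Big|\sum_{i\in I}\{\tilde\xi_i-g(Z_i)\}\Big|.$$
Hoeffding's inequality gives $EW\le C(nM_1)^{1/2}\log(2n/\varepsilon)$.

Let $u^*\in\mathcal G$ be within $r$ of $g$ at all the design points. Its criterion (3.2) is at most $W$. The minimizer $\hat u$ thus satisfies
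$$\Big|\sum_{i\in I}\{\hat u_i-g(Z_i)\}\Big|\le r|I|+2W,\qquad I\in\mathcal I.$$
On $I=\{i:\hat u_i-u_i^*>3r\}$ every summand exceeds $2r$, so $|I|\le2W/r$. The same holds with $\hat u$ and $u^*$ interchanged. At most $4W/r$ fitted values therefore have error greater than $4r$, which proves (ii). ∎

### S6. Proof of Lemma 2

(i) Since $\mathcal Y$ is bounded, we may assume that $n$ is large. For large $K$ we have $D_t(\varepsilon_n;b)\le n^{1/10}$. By Lemma 1, $E\|\hat\pi(Z_0)-\pi(Z_0)\|\le C\varepsilon_n$, and the same holds at each point of the second half of the sample. Hence $E\|\hat\Sigma-\Sigma\|\le C\varepsilon_n$.

Let $w_i=\{\mathbf X_0-\pi(Z_0)\}^T\Sigma^{-1}\mathbf U_i$. All the factors in $w_i$ and $\hat w_i$ are bounded, so
$$E\operatorname{av}_i|\hat w_i-w_i|\le C\varepsilon_n.\tag{S.9}$$

Under (H), work in the closed span of $\mathcal Y$, and put $g(z)=E(Y|Z=z)$. The vectors $(y-y')/\|y-y'\|$ are dense in the unit sphere of that span. Assumption 2 therefore gives $g/(2L)\in\mathcal F_2$. Since $E\mathbf U=0$, the minimizer of (2.1) is the projection onto $\mathcal Y$ of
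$$g(z)+\{\mathbf x-\pi(z)\}^T\Sigma^{-1}E(\mathbf UY).$$
Projection is a contraction. The result follows from Lemma 1(i), (S.9), and the $O(n^{-1/2})$ error of $\operatorname{av}_i\mathbf U_iY_i$.

Under (F), the expression in braces in (4.1) estimates $\{S_\oplus(y)-S_\oplus(y')\}/d(y,y')$. Let $\Delta$ be its largest error over all pairs in $\mathcal Y_n$. There are only polylogarithmically many pairs, and $|\xi_{y,y'}|\le2L$. Lemma 1(ii) with a union bound, together with (S.9) and Hoeffding's inequality, gives $E\Delta\le C\varepsilon_n$.

Let $y^*$ minimize $S_\oplus$ on $\mathcal Y_n$. Since $S_\oplus$ is Lipschitz in $y$, we have $S_\oplus(y^*)-S_\oplus(s_\oplus)\le C\varepsilon_n^2$. Quadratic growth then gives $d(y^*,s_\oplus)\le C\varepsilon_n$. Comparing $\hat s_\oplus$ with $y^*$ in (4.1) gives
$$S_\oplus(\hat s_\oplus)-S_\oplus(y^*)\le2\Delta\,d(\hat s_\oplus,y^*).$$
Therefore
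$$L^{-1}d^2(\hat s_\oplus,s_\oplus)\le C\varepsilon_n^2+2\Delta\{d(\hat s_\oplus,s_\oplus)+C\varepsilon_n\},$$
and so $d(\hat s_\oplus,s_\oplus)\le C(\varepsilon_n+\Delta)$.

(ii) Let $Z$ be uniform on $2n$ points as in Definition 2, and let $\mathbf X$ be an independent vector of fair signs. Put $Y=f_\sigma(Z)$. When $t=2$, take $f_\sigma=\sum_{a\le2n}\sigma_a\langle f,e_a\rangle e_a$.

The assumptions hold because $L\ge4$. The partially-global model also holds, with $s_\oplus=f_\sigma$. Choose $\sigma$ uniformly at random. With probability at least $1/2$, the point $Z_0$ does not occur in the sample. Given the data, the target is then equally likely to be either of two points at distance $2\varepsilon$. Every estimator thus has average risk at least $\varepsilon/2$. ∎
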